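# Exact Event-Triggered Tracking over Asynchronous and Quantized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the tracking error of a nonlinear system can be driven to zero when the plant and the reference system are measured over different networks, with finite bit rates, unknown delays and inexact clocks. Both systems receive the same feedforward input, and the reference encoder sees this input and the reference state. We assume that the references form a compact shift-invariant class, that their outputs never come to rest, and that a stabilizing gain is available. Tracking is called exact if, for sufficiently small timing errors, the tracking error and the feedback input converge locally and exponentially, with a linear gain from sensor noise. We first prove that exact tracking is possible if and only if the linearization is detectable from the output components transverse to the reference curves. It is then achieved at a finite bit rate by decentralized event-triggered mechanisms that report closest approaches to fixed points. Next, we prove that encoders which only read samples with a positive dwell time fail at every bit rate, provided that the references admit small perturbations and the linearization is controllable and not already exponentially stable. Two examples illustrate the results.

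## I. Introduction

In a networked tracking problem, the error to be regulated is often not measured anywhere. It is the difference of two signals that are sampled by different clocks, quantized by different encoders and delayed by different networks. This matters little for stabilization, because timing errors become harmless as the state settles and the quantizers can zoom in on the equilibrium. A moving reference removes both advantages. A timing error then looks like a tracking error, and there is no fixed point on which to zoom.

Accordingly, the general results on networked tracking guarantee convergence to a residual set [1]–[5]. Ren, Dimarogonas and Jungers [1] combine asynchronous networks, zoom quantizers and local event-triggered mechanisms (ETMs) evaluated at sampling times. Their bound contains the network-induced errors on the feedforward input and on the reference output. The first term disappears when the feedforward input is applied directly, but the second remains. Convergence to zero at a finite bit rate is known when the encoder measures the error itself [6], and when the reference is generated by an autonomous exosystem that the encoder and decoder replicate on a common clock [7]. Clock offsets have been studied for the stabilization of an equilibrium [8]. For linear agreement protocols, arbitrarily small transmission delays can destroy a prescribed periodic trajectory [9]. To our knowledge, it has not been asked whether the remaining residual is forced by the asynchrony.

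We answer this question for a plant and a reference system attached to different networks. Our first contribution is a necessary and sufficient condition for local exact tracking with a linear noise gain, under the assumptions listed in the abstract. Necessity covers all causal schemes, even with unlimited rates and a known reference. Sufficiency needs only finite alphabets, and the controller knows the reference only to a fixed resolution. For mechanical systems whose state is measured by one encoder, the condition says that no reference has a constant feedforward input. Our second contribution concerns schemes based on samples with a dwell time, such as periodic event-triggered control. If small perturbations of the reference are allowed and the linearization is controllable, these schemes achieve exact tracking only when the linearization is already exponentially stable. Event triggering is known to improve on periodic sampling by a constant factor in stochastic regulation [10]. Here it can decide whether the error converges at all.

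Several ingredients come from elsewhere. Recovering a difference from two modular messages is due to Körner and Marton [11], with a lattice version in [12], and zooming is taken from [13]. Recording a signal at its extrema goes back at least to Lorenz [14], and position-triggered measurements were used for motor synchronization in [15]. That certain motions make a constant time offset unidentifiable is known in sensor calibration [16]. Our compactness argument is of the type used by Sacker and Sell [17].

Section II collects two elementary tools, and Section III states the problem. Section IV develops the detectability condition. The ETMs and both theorems are given in Section V, followed by examples in Section VI and conclusions in Section VII.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $H^\dagger$ for the Moore–Penrose inverse. The span of a vector $v$ is $\mathbb Rv$, which is $\{0\}$ if $v=0$.

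The first tool shows that two minima, taken separately, act as one simultaneous sample.

**Lemma 1.** If $a,b$ are continuous real functions on a compact interval $I$, then $\min_I a-\min_I b=a(t^*)-b(t^*)$ for some $t^*\in I$. The same holds for maxima.

*Proof.* The function $a-b$ is at most $\min a-\min b$ at a minimizer of $a$, and at least this number at a minimizer of $b$. Apply the intermediate value theorem. For maxima, change signs. ∎

The second tool is the modulo quantizer with step $q>0$ and integer modulus $P$,
$$v\mapsto\lfloor v/q\rfloor \bmod P. \tag{1}$$
If $|v-v'|\le cq$ and $P>2(c+1)$, then $\lfloor v/q\rfloor-\lfloor v'/q\rfloor$ is the only integer of its residue class in $(-P/2,P/2)$. Hence the two residues determine $v-v'$ to within $q$, however large $v/q$ is.

## III. Problem Formulation

### A. Tracking Problem

As in [1], the plant and the reference system have the same dynamics:
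$$
\begin{aligned}
\dot x_{\rm p}&=f(x_{\rm p},u_{\rm f}+u_{\rm c}), & y^i_{\rm p}&=g_i(x_{\rm p}),\\
\dot x_{\rm r}&=f(x_{\rm r},u_{\rm f}), & y^i_{\rm r}&=g_i(x_{\rm r}),
\end{aligned}\tag{2}
$$
where $i=1,\dots,N$, the states lie in $\mathbb R^n$, and $f,g_i$ are smooth. Each output may be a scalar or a vector. The feedforward input $u_{\rm f}$ acts directly on both systems, and $u_{\rm c}$ is the feedback input. The tracking error is $\eta:=x_{\rm p}-x_{\rm r}$.

A *reference* is a solution $\rho=(x_{\rm r},u_{\rm f})$ defined on $\mathbb R$, with $u_{\rm f}\in C^1$. It is only known to belong to a class $\mathcal R$.

**Assumption 1.** The class $\mathcal R$ is nonempty, invariant under time shifts, and compact for locally uniform convergence of $(x_{\rm r},u_{\rm f},\dot u_{\rm f})$.

The references are therefore uniformly bounded and uniformly Lipschitz, and their convergence implies local $C^2$ convergence of the outputs. The shifts of a periodic reference form such a class.

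To describe unpredictable references, let $\nu>0$. We define $\mathcal R^\nu$ as the set of references $\rho+(\zeta,w)$ with $\rho\in\mathcal R$, where $|\zeta|,|w|,|\dot w|\le\nu$ and $\dot w$ is $\nu$-Lipschitz. By the Arzelà–Ascoli theorem, $\mathcal R^\nu$ also satisfies Assumption 1.

**Assumption 2.** For all $\rho\in\mathcal R$, all $i$ and all $t$, we have $(\dot y^i_{\rm r}(t),\ddot y^i_{\rm r}(t))\ne0$.

Thus an output may turn around, but it does not come to rest.

Put $A:=\partial f/\partial x$, $B:=\partial f/\partial u$ and $C_i:=\partial g_i/\partial x$. Let $\Phi_\rho(t)$ be the transition matrix, from time $0$ to time $t$, of
$$\dot\xi=A(\rho(t))\xi. \tag{3}$$
Following the emulation approach, we take a network-free gain as given.

**Assumption 3.** There are a locally Lipschitz gain $K(x,u)$ and $L_1>0$ such that the transition matrix $\Phi^K_\rho$ of $\dot\xi=(A+BK)(\rho(t))\xi$ satisfies $|\Phi^K_\rho(L_1)|<1$ for all $\rho\in\mathcal R$.

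By Assumption 1, $\Phi^K_\rho$ then decays exponentially, uniformly in $\rho$.

### B. Information Transmission over Asynchronous Networks

Encoder $i\in\{1,\dots,N\}$ measures $y^i_{\rm p}$, and encoder $0$ measures $\rho$. Each encoder has its own clock and its own network to the controller, and receives no messages. A further network connects the controller to the actuator. The controller's clock defines the true time $t$.

The clock of encoder $i$ is an unknown, continuous, strictly increasing map $\theta_i:[0,\infty)\to[0,\infty)$ from local time to true time, with $|\theta_i(s)-s|\le\Delta$. The encoders have access to the *records*
$$s\mapsto y^i_{\rm p}(\theta_i(s))+d_i(s),\qquad s\mapsto\rho(\theta_0(s))+d_0(s),$$
where the noises are continuous and $|d_i|\le\delta$. Every packet has an unknown delay in $[0,\Delta]$. A *scenario* is a choice of reference, initial error, clocks, noises and delays.

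**Definition 1.** A *scheme* consists of deterministic causal rules for which the closed loop has a unique solution. Each encoder chooses its packets and their local sending times from its record. The controller and the actuator produce $u_{\rm c}$ from the packets they receive and their arrival times.

A scheme is *sampled with dwell time* $\varepsilon>0$ if each encoder reads its record only at local instants at least $\varepsilon$ apart. Each instant may depend on the earlier readings.

ETMs evaluated only at sampling times, as in [1], give sampled schemes, whatever the quantizer and the scheduling protocol.

**Definition 2.** *Exact tracking* is achievable if there are $\Delta,\bar\mu,M,\lambda>0$ with the following property. For all $\mu\in(0,\bar\mu]$ and $\delta\in[0,\mu]$, some scheme guarantees
$$|\eta(t)|+|u_{\rm c}(t)|\le M(\mu e^{-\lambda t}+\delta),\qquad t\ge0, \tag{4}$$
in every scenario with $|\eta(0)|\le\mu$. It is achievable *at a finite rate* if the alphabets are finite and the number of packets per unit time is bounded, independently of $\mu$ and $\delta$.

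No network-induced error appears in (4). In particular, $\eta\to0$ when the sensors are noise-free.

## IV. Development of the Detectability Condition

A small clock error moves a measurement along the reference curve. This suggests the following notion.

**Definition 3.** A solution $\xi$ of (3) is *hidden* on an interval $I$ if
$$C_i(x_{\rm r}(t))\xi(t)\in\mathbb R\,\dot y^i_{\rm r}(t)\qquad\text{for all } i \text{ and all } t\in I.$$
The class $\mathcal R$ is *transversely detectable* if no $\rho\in\mathcal R$ has a nonzero solution that is hidden and bounded on $(-\infty,0)$.

For a scalar output, being hidden only constrains $\xi$ at the turning points of that output.

For a point $\beta$ in the $i$-th output space, let $\psi_\beta(y):=\frac12|y-\beta|^2$. We call $(i,\beta,\tau)$ an *encounter* of $\rho$ if $\phi(t):=\psi_\beta(y^i_{\rm r}(t))$ satisfies $\dot\phi(\tau)=0$ and $\ddot\phi(\tau)>0$. An encounter is thus a nondegenerate closest approach to $\beta$.

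**Lemma 2.** Let Assumption 2 hold, let $\rho\in\mathcal R$, and let $\xi$ solve (3) on an open interval $I$.

1. The solution $\xi$ is hidden on $I$ if and only if $(y^i_{\rm r}(\tau)-\beta)^{\rm T}C_i(x_{\rm r}(\tau))\xi(\tau)=0$ for every encounter with $\tau\in I$.
2. If $\xi$ is hidden on $I$, then $C_i\xi=\sigma_i\dot y^i_{\rm r}$ with continuous scalar functions $\sigma_i$.
3. Let references $\rho_k$ converge to $\rho$, and let $\xi_k\to\xi$ locally uniformly. Suppose that on each compact subinterval of $I$, $\xi_k$ is hidden for $\rho_k$ when $k$ is large. Then $\xi$ is hidden on $I$.

*Proof.* 1) With $v=y^i_{\rm r}(\tau)-\beta$, we have
$$\dot\phi(\tau)=v^{\rm T}\dot y^i_{\rm r}(\tau),\qquad \ddot\phi(\tau)=|\dot y^i_{\rm r}(\tau)|^2+v^{\rm T}\ddot y^i_{\rm r}(\tau).$$
If $\dot y^i_{\rm r}(\tau)\ne0$, every small $v$ orthogonal to it gives an encounter. Otherwise, every $v$ in an open half-space does. In both cases, the vectors $v$ of the encounters at $\tau$ span exactly the orthogonal complement of $\dot y^i_{\rm r}(\tau)$.

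2) Continuity is clear where $\dot y^i_{\rm r}\neq0$. At a zero $\tau$, the $C^1$ functions $C_i\xi$ and $\dot y^i_{\rm r}$ both vanish. After division by $t-\tau$ they remain continuous, and the second has the nonzero value $\ddot y^i_{\rm r}(\tau)$. Hence $\sigma_i$ extends continuously to $\tau$.

3) At an encounter of $\rho$, the function $\dot\phi$ changes sign. The corresponding function for $\rho_k$ therefore has a zero $\tau_k\to\tau$. The identity in part 1 holds for $(\rho_k,\xi_k)$ at $\tau_k$, and it passes to the limit. ∎

**Lemma 3.** Let Assumptions 1–2 hold, and let $\mathcal R$ be transversely detectable. For all sufficiently large $L$ and all $\rho\in\mathcal R$, every solution hidden on $(0,L)$ satisfies $|\xi(L)|\le|\xi(0)|/8$.

*Proof.* There is $L_0$ such that every solution hidden on $(t-L_0,t)$ satisfies
$$|\xi(t)|\le\tfrac12\max_{[t-L_0,t]}|\xi|.$$
Otherwise, shifting and scaling give references $\rho_k$ and solutions $\xi_k$ hidden on $(-k,0)$, with $|\xi_k|\le1$ there and $|\xi_k(0)|>1/2$. Along a subsequence, $\rho_k$ and $\xi_k(0)$ converge. By Lemma 2, the limit contradicts transverse detectability.

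Now let $\xi$ be hidden on $(0,L)$, and put $m_j:=\max_{[jL_0,L]}|\xi|$. Then $m_j\le m_{j-1}/2$ for $1\le j\le L/L_0$. In particular, $m_0$ is attained in $[0,L_0]$. If $a$ bounds $|A|$ along all references, it follows that $|\xi(L)|\le2^{-\lfloor L/L_0\rfloor}e^{aL_0}|\xi(0)|$. ∎

**Lemma 4.** If $\mathcal R$ satisfies Assumptions 1–3 and is transversely detectable, then the same is true of $\mathcal R^\nu$ for all small $\nu>0$.

*Proof.* If $\nu_k\to0$, any sequence $\rho_k\in\mathcal R^{\nu_k}$ has a subsequence converging to an element of $\mathcal R$. A violation of Assumption 2, or of Assumption 3 with the same $K$ and $L_1$, passes to this limit.

If $\rho_k$ has a nonzero bounded hidden solution on $(-\infty,0)$, shift and scale so that $|\xi_k|\le1$ on $(-\infty,0]$ and $|\xi_k(0)|\ge1/2$. Lemma 2 then gives such a solution in the limit. ∎

## V. Main Results

### A. Decentralized Event-Triggered Mechanisms

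Let Assumptions 1–3 hold, and let $\mathcal R$ be transversely detectable. Fix $L$ as in Lemma 3, so large that also $|\Phi^K_\rho(L)|\le1/8$. Let $\Gamma\ge1$ bound $|\Phi_\rho(t)|$ for $t\in[0,L]$ and $\rho\in\mathcal R$. We call $[kL,(k+1)L)$ the $k$-th *frame*. Its zoom variable is
$$\mu_k:=4\Gamma2^{-k}\mu+Q\delta, \tag{5}$$
where $Q\ge1$ is a design parameter.

*Templates.* Take $\bar\rho=(\bar x,\bar u)\in\mathcal R$. For encounters $(i_l,\beta_l,\tau_l)$ of $\bar\rho$ with $\tau_l\in(0,L)$, define the rows
$$E_l:=(g_{i_l}(\bar x(\tau_l))-\beta_l)^{\rm T}C_{i_l}(\bar x(\tau_l)),$$
and let $H$ have the rows $E_l\Phi_{\bar\rho}(\tau_l)$. By Lemma 2, we can select at most $n$ encounters so that $\ker H$ consists exactly of the initial values of solutions hidden on $(0,L)$.

Put $G:=\Phi_{\bar\rho}(L)H^\dagger$. Since $I-H^\dagger H$ is the orthogonal projection onto $\ker H$,
$$|\Phi_{\bar\rho}(L)-GH|\le1/8,\qquad |GH|\le\Gamma. \tag{6}$$
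If no encounter is needed, all terms containing $G$ are zero.

A *template* consists of these data and two numbers $0<\omega\le h\le1$. Its *gates* are the triples $(i_l,\beta_l,[\tau_l-2h,\tau_l+2h])$. The scheme stores finitely many templates.

*Fine messages.* For each stored gate $(i,\beta,[s^-,s^+])$ and each $k\ge1$, encoders $i$ and $0$ act independently. Each evaluates $\psi_\beta$ on its recorded $i$-th output at local time $kL+s$, which gives a function $\varphi(s)$. Encoder $0$ obtains that output by applying $g_i$ to its recorded state. The event-triggered condition is
$$v:=\min_{[s^-,s^+]}\varphi<\min\{\varphi(s^-),\varphi(s^+)\}. \tag{7}$$
If (7) holds, a closest approach has occurred inside the gate. The encoder then sends, at local time $kL+s^+$, the label of the gate and the residue $\lfloor Qv/\mu_k\rfloor\bmod P$. The time of the closest approach is not sent.

*Coarse messages.* Let $L/T$ be a positive integer. At the local times $jT$, encoder $0$ applies a fixed finite quantizer to its record. It transmits the first value and every change. The controller holds the latest value, denoted by $\hat\rho$.

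*Controller.* In frame $0$, $u_{\rm c}=0$. From time $L$ on, the controller runs
$$\dot{\hat\eta}=(A+BK)(\hat\rho)\hat\eta,\qquad\hat\eta(L)=0. \tag{8}$$
At each time $jT$ in frame $k$, it sends $K(\hat\rho)\hat\eta$ rounded componentwise to integer multiples of $\mu_k/Q$. Only the integers are transmitted. The actuator recovers $k$ by counting packets and holds the latest value as $u_{\rm c}$.

At the end of frame $k\ge1$, the controller selects a stored template such that
$$|\hat\rho(kL+t)-\bar\rho(t)|\le2\omega,\qquad 0\le t<L. \tag{9}$$
For its $l$-th gate, let $v_{\rm p}$ and $v_{\rm r}$ be the two minima. The controller decodes an estimate $z_l$ of $v_{\rm p}-v_{\rm r}$ as in (1), and resets
$$\hat\eta^+=\hat\eta+G\,\big(z_l-E_l\hat\eta(kL+\tau_l)\big)_l. \tag{10}$$
The proof below fixes the parameters and shows that a template and the required packets are always available.

### B. Tracking Performance Analysis

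**Theorem 1.** Under Assumptions 1–3, the following are equivalent.

1. Exact tracking, in the local sense of Definition 2, is achievable with unlimited rates and with the reference known to the controller in advance.
2. The class $\mathcal R$ is transversely detectable.
3. Exact tracking is achievable at a finite rate with the reference unknown.

When they hold, the scheme (5)–(10) with suitable parameters achieves statement 3.

*Proof.* Statement 3 clearly implies statement 1.

**2 implies 3.** Put $e:=\eta-\hat\eta$. Let $e_k$ and $\hat\eta_k$ be the values at $kL$ after the reset. We prove by induction that
$$|e_k|\le\mu_k,\qquad|\hat\eta_k|\le4\Gamma\mu_k,\qquad k\ge1. \tag{11}$$
For small $\bar\mu$, linearization gives $|\eta|\le2\Gamma\mu$ on $[0,L]$, so (11) holds for $k=1$.

Assume (11) up to index $k$, and move the time origin to $kL$. Consider a template satisfying (9), and suppose that
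$$\max\{T,\Delta,1/Q,\mu_k\}\le\omega,\qquad 3\Delta<T,\qquad|\hat\rho-\rho|\le\omega. \tag{12}$$
Step 4 will ensure these inequalities. The constants in $O(\cdot)$ may depend on the system, $\mathcal R$, $K$, $L$, $\bar\rho$ and the selected encounters. They do not depend on $h,\omega,T,\Delta,Q,P,k,\mu,\delta$ or the scenario.

*Step 1: flow.* Gronwall's inequality applied to (8) gives $\hat\eta=O(\mu_k)$ on the frame. Since $\mu_{k-1}\le2\mu_k$, also $u_{\rm c}=O(\mu_k)$, including the value held over from the preceding frame. As $\mu_k\le h$, a second application gives, for small $h$,
$$|\eta|+|\dot\eta|+|\hat\eta|+|\dot{\hat\eta}|+|u_{\rm c}|=O(\mu_k). \tag{13}$$

For $t\ge\Delta$, the held input was computed in this frame, at most $T+\Delta$ earlier. Hence $u_{\rm c}-K(\bar\rho)\hat\eta=O(h\mu_k)$ for $t\ge\Delta$. On $[0,\Delta]$ this difference is $O(\mu_k)$, so its $L^1$ norm over the frame is $O(h\mu_k)$.

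Moreover, $|\rho-\bar\rho|\le3\omega$ gives
$$\dot\eta=A(\bar\rho)\eta+B(\bar\rho)u_{\rm c}+O(h\mu_k),\qquad \dot{\hat\eta}=(A+BK)(\bar\rho)\hat\eta+O(h\mu_k).$$
By variation of constants,
$$e(t)=\Phi_{\bar\rho}(t)e_k+O(h\mu_k),\qquad\hat\eta(t)=\Phi^K_{\bar\rho}(t)\hat\eta_k+O(h\mu_k). \tag{14}$$

*Step 2: events.* Let $\phi_l(t):=\psi_{\beta_l}(g_{i_l}(\bar x(t)))$. Take $h$ so small that $[\tau_l-4h,\tau_l+4h]\subset(0,L)$ and $\ddot\phi_l>0$ on this interval. Then there is $\gamma=\gamma(h)>0$ such that, for all $l$,
$$\phi_l(t)\ge\phi_l(\tau_l)+\gamma\qquad\text{if } h\le|t-\tau_l|\le3h.$$

The functions $\psi_{\beta_l}(y^{i_l}_{\rm p}(t))$ and $\psi_{\beta_l}(y^{i_l}_{\rm r}(t))$, with or without noise, differ from $\phi_l(t)$ by $O(\omega)$. Choose $\omega$ so that these differences are below $\gamma/3$. Each of these functions is then smaller at $\tau_l$ than anywhere in $h\le|t-\tau_l|\le3h$.

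Since $\Delta\le h$, each encoder's gate corresponds to a true-time interval that contains $I_l:=[\tau_l-h,\tau_l+h]$ and has its endpoints in that region. Thus (7) holds for both encoders. Their packets arrive between $\tau_l+h$ and $\tau_l+4h$, so they arrive within the frame.

Up to $O(\delta)$, both recorded minima equal the noise-free minima over the *same* interval $I_l$. Lemma 1 gives $t^*\in I_l$ with
$$
\begin{aligned}
v_{\rm p}-v_{\rm r}&=\psi_{\beta_l}(y^{i_l}_{\rm p}(t^*))-\psi_{\beta_l}(y^{i_l}_{\rm r}(t^*))+O(\delta)\\
&=E_l\eta(\tau_l)+O(h\mu_k).
\end{aligned}\tag{15}
$$
The last equality uses Taylor's formula, (13), $|x_{\rm r}(t^*)-\bar x(\tau_l)|=O(h)$ and $\delta\le\mu_k/Q$. In (15) the timing uncertainty is multiplied by $\mu_k$, which is why it leaves no residual.

In particular, $v_{\rm p}-v_{\rm r}=O(\mu_k)$. If $P/Q$ exceeds a constant, decoding succeeds and $z_l=E_l\eta(\tau_l)+O(h\mu_k)$.

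*Step 3: reset.* By (14), the vector multiplying $G$ in (10) is $He_k+O(h\mu_k)$. Therefore
$$
\begin{aligned}
e_{k+1}&=(\Phi_{\bar\rho}(L)-GH)e_k+O(h\mu_k),\\
\hat\eta_{k+1}&=\Phi^K_{\bar\rho}(L)\hat\eta_k+GHe_k+O(h\mu_k).
\end{aligned}
$$
Choose $h$ so that both remainders are at most $\mu_k/4$. By (6),
$$|e_{k+1}|\le\tfrac38\mu_k,\qquad|\hat\eta_{k+1}|\le\big(\tfrac12\Gamma+\Gamma+\tfrac14\big)\mu_k\le2\Gamma\mu_k.$$
Since $\mu_{k+1}\ge\mu_k/2$, this proves (11) for $k+1$.

*Step 4: parameters.* For each $\bar\rho\in\mathcal R$, fix first $h$ and then $\omega$ as required above. The open sets
$$\{\rho\in\mathcal R:\max_{[0,L]}|\rho-\bar\rho|<\omega\}$$
cover $\mathcal R$. Store the templates of a finite subcover, and let $\omega_0$ be their smallest $\omega$. Choose $Q\ge1/\omega_0$, and then $P$ large enough for all stored gates.

If $3\Delta<T$, packets on the coarse and actuator links arrive in order. For $t\ge L$, the value $\hat\rho(t)$ is then a quantized noisy measurement taken within $2T$ of $t$. We can therefore choose $T\le\omega_0$, $\Delta<T/3$, the coarse quantizer and $\bar\mu$ so that
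$$|\hat\rho-\rho|\le\omega_0\quad\text{for } t\ge L,\qquad(4\Gamma+Q)\bar\mu\le\omega_0.$$
Now (12) holds for every stored template. By shift invariance, some stored template satisfies (9) in every frame.

The induction is complete, and (13) gives (4) with $\lambda=(\ln2)/L$. The integers sent to the actuator are $O(Q)$. All alphabets and packet counts per frame are therefore bounded independently of $\mu$ and $\delta$.

**1 implies 2.** Take the constants of Definition 2, and choose $L$ with $2Me^{-\lambda L}\le1/2$. Let $\xi$ be hidden for $\rho$ on an open interval containing $[0,L]$, with $|\xi(0)|=1$. We show that $|\xi(L)|\le1/2$.

Fix $\epsilon\in(0,1/2)$. By Lemma 2, there are smooth compactly supported functions $\tilde\sigma_i$ with
$$|C_i\xi-\tilde\sigma_i\dot y^i_{\rm r}|\le\epsilon\quad\text{on }[0,L].$$
Let $S\ge\max_i\sup|\tilde\sigma_i|$. For small $\mu$, the clocks
$$\theta_i(s)=s+\mu(S+\tilde\sigma_i(s)),\qquad\theta_i'(s)=s+\mu S,\qquad i\ge1,$$
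are admissible. Consider the scheme for $\mu$ and $\delta=2\epsilon\mu$. We compare two scenarios with the same reference $\rho$.

In both, encoder $0$ has an exact clock and no noise, and actuation has no delay. An encoder packet sent at local time $s$ arrives at true time $s+\Delta$, which is admissible for all these clocks.

The first scenario has the clocks $\theta_i$, no noise and $\eta(0)=0$. By (4), its error $\eta$ and input $u_{\rm c}$ are $O(\mu)$. Apply the same input to a plant $x_{\rm p}'$ with initial error $\mu\xi(0)$. On $[0,L+1]$,
$$x_{\rm p}'-x_{\rm p}=\mu\xi+O(\mu^2),$$
and the output velocities of both plants are $\dot y^i_{\rm r}+O(\mu)$. Hence, for $s\in[0,L]$,
$$d_i(s):=g_i(x_{\rm p}(\theta_i(s)))-g_i(x_{\rm p}'(\theta_i'(s)))=\mu(\tilde\sigma_i\dot y^i_{\rm r}-C_i\xi)(s)+O(\mu^2).$$
For small $\mu$, we have $|d_i|\le\delta$. Extend $d_i$ as a constant after $L$.

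The second scenario has initial error $\mu\xi(0)$, the clocks $\theta_i'$ and the noises $d_i$. The trajectory $x'_{\rm p}$ produces the same records, packets and arrival times as the first scenario. It is therefore the closed-loop solution up to time $L$. Applying (4) to both scenarios yields
$$\mu|\xi(L)|\le2M(\mu e^{-\lambda L}+2\epsilon\mu)+O(\mu^2).$$
Divide by $\mu$, let $\mu\to0$, and then let $\epsilon\to0$. This gives $|\xi(L)|\le1/2$.

If $\xi$ is hidden and bounded on $(-\infty,0)$, shift invariance now gives $|\xi(-1)|\le2^{-k}|\xi(-1-kL)|$ for all $k$. Hence $\xi=0$. ∎

**Remark 1.** The radius $\bar\mu$ need not be reduced when $\Delta$ is reduced. The scheme can thus take over from any approximate tracking scheme that brings the error below $\bar\mu$ at a known time.

### C. Limitation of Sampled Measurements

The ETM (7) monitors a running minimum. The next result shows that this cannot be replaced by fast or adaptive sampling with a dwell time.

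**Theorem 2.** Let $\mathcal R_0$ satisfy Assumption 1, let $\nu,\varepsilon,\Delta>0$, and let $\mathcal R=\mathcal R_0^\nu$. Consider sampled schemes with dwell time $\varepsilon$. The following hold even without noise and delays, and even if the controller receives every reading exactly, together with its true time.

1. Suppose that $(A(\rho(t)),B(\rho(t)))$ is controllable on every interval for each $\rho\in\mathcal R_0$. If such schemes achieve (4) with $\delta=0$ and fixed $M,\lambda$ for all small $\mu$, then $|\Phi_\rho(t)|\le2Me^{-\lambda t}$ for all $\rho\in\mathcal R_0$ and $t\ge0$.
2. Suppose that $f(x,u)=Ax+Bu$, that $(A,B)$ is controllable, and that $A$ has an eigenvalue with positive real part. There is $c>0$ such that, for every such scheme and every $\mu>0$, some scenario satisfies $|\eta(0)|\le\mu$ and $\limsup_{t\to\infty}|\eta(t)|\ge c$.

*Proof.* Fix $0<\ell<\min\{\varepsilon,\Delta\}/2$. We use zero delays and the following *interleaving clocks*. A plant reading at local time $s$ occurs at the first even multiple of $\ell$ that is at least $s$. A reference reading occurs at the first such odd multiple.

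Interpolate the clock offset linearly between readings, and keep it constant elsewhere. The offset lies in $[0,2\ell)$, and the clocks are strictly increasing because $2\ell<\varepsilon$. Each reading instant is determined by earlier readings, so the clocks are constructed recursively with the solution.

By controllability and density, there is a smooth matrix function $W_j$, compactly supported in $(j\ell,(j+1)\ell)$, such that the input $W_j\alpha$ steers the linearization from $0$ to $\alpha\in\mathbb R^n$ over this interval.

1) Fix $\rho\in\mathcal R_0$, a unit vector $v$ and an odd integer $J>0$. Run the scheme with this reference, $\eta(0)=0$ and interleaving clocks. By (4), $\eta$ and $u_{\rm c}$ are $O(\mu)$.

Over the $j$-th interval, the endpoint of the nonlinear system is a $C^1$ function of its initial state, of $u_{\rm c}\in L^\infty$, and of the coefficient $\alpha$ of an added input $W_j\alpha$. Along $\rho$, its derivative in $\alpha$ is the identity. By the implicit function theorem, if the initial state, $u_{\rm c}$ and a target deviate by $O(\mu)$ from their values along $\rho$, the target is reached with some $\alpha=O(\mu)$.

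We construct a second scenario with the same clocks and
$$u'_{\rm f}=u_{\rm f}+\sum_{j=-1}^{J-1}W_j\alpha_j.$$
Let $x'_{\rm r}=x_{\rm r}$ up to time $-\ell$, and choose $\alpha_{-1}$ so that $x_{\rm r}'(0)=x_{\rm r}(0)-\mu v$. Start $x'_{\rm p}$ at $x_{\rm p}(0)$ and drive it by $u'_{\rm f}+u_{\rm c}$. For $j\ge0$, choose $\alpha_j$ successively so that, at time $(j+1)\ell$,
$$x'_{\rm r}=x_{\rm r}\ \text{ if } j \text{ is even},\qquad x'_{\rm p}=x_{\rm p}\ \text{ if } j\text{ is odd}.$$

All deviations are $O(\mu)$, with constants depending on $J$. The two references coincide after $J\ell$, so the new one belongs to $\mathcal R_0^\nu$ for small $\mu$. All readings up to $J\ell$ agree, including those of $u_{\rm f}$. Thus the second scenario does generate the same $u_{\rm c}$ on $[0,J\ell]$.

The differences $x'_{\rm p}-x_{\rm p}$ and $x'_{\rm r}-x_{\rm r}$ solve the same forced linearized equation up to $O(\mu^2)$. Subtracting gives
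$$\eta'(t)-\eta(t)=\mu\Phi_\rho(t)v+O(\mu^2),\qquad 0\le t\le J\ell.$$
Apply (4) to both scenarios, divide by $\mu$ and let $\mu\to0$. Since $v$ and $J$ are arbitrary, the claim follows.

2) Take the $W_j$ to be translates of one function. Choose a unit vector $v$ and $a,c_1>0$ with $|e^{At}v|\le c_1e^{at}$ for $t\le0$. For even $m$, put $\xi_m(t):=e^{A(t-m\ell)}v$. Using the inputs $W_j$, construct a solution $(\zeta_m,w_m)$ on $\mathbb R$ with
$$\zeta_m(j\ell)=\begin{cases}-\xi_m(j\ell),& j\text{ even and } j\le m,\\ 0,&\text{all other integers } j.\end{cases}$$
The functions $\zeta_m,w_m,\dot w_m,\ddot w_m$ vanish after $(m+1)\ell$. They are bounded by $c_2e^{a(t-m\ell)}$, with $c_2$ independent of $m$.

Choose an even $J>0$ with $\sum_{j\ge1}|e^{-AjJ\ell}v|\le1/2$. Let $m$ range over the multiples of $J$ beyond some $m_0>0$. For $\rho=(x_{\rm r},u_{\rm f})\in\mathcal R_0$ and signs $\varsigma_m=\pm1$, take the reference and initial error
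$$\rho'=\rho+2c\sum_m\varsigma_m(\zeta_m,w_m),\qquad\eta(0)=2c\sum_m\varsigma_m\xi_m(0).$$
The bounds above are geometric. Hence a small $c$, independent of $m_0$ and the signs, ensures $\rho'\in\mathcal R_0^\nu$. A large $m_0$ then ensures $|\eta(0)|\le\mu$.

If $\chi$ is the zero-state response to $u_{\rm c}$, then
$$x_{\rm p}=x_{\rm r}+\chi+2c\sum_m\varsigma_m(\zeta_m+\xi_m),\qquad\eta=\chi+2c\sum_m\varsigma_m\xi_m.$$
With interleaving clocks, the readings up to time $m\ell$ depend only on the signs with index below $m$. The same is therefore true of $\chi(m\ell)$. Consequently,
$$\eta(m\ell)=a_m+2c\varsigma_mv+b_m,$$
where $a_m$ depends only on the earlier signs, and $|b_m|\le c$ by the choice of $J$. Choose the signs successively so that $|a_m+2c\varsigma_mv|\ge2c$. Then $|\eta(m\ell)|\ge c$ for all these $m$. ∎

By Lemma 4, the hypotheses of Theorem 1 pass from $\mathcal R_0$ to $\mathcal R_0^\nu$ for small $\nu$. The two theorems can therefore apply to the same plant and the same references. In that case finite-rate event triggering achieves exact tracking, whereas sampling with unlimited precision does not.

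### D. Verifiable Conditions

**Proposition 1.** Let Assumptions 1–2 hold.

1. Let $N=1$ and $y=x=(q,\dot q)$, where $\ddot q=F(q,\dot q)+D(q,\dot q)u$ and $D$ has full column rank. Then $\mathcal R$ is transversely detectable if and only if no reference in $\mathcal R$ has a constant feedforward input.
2. Let (2) be linear and detectable from the stacked outputs. Then $\mathcal R$ is transversely detectable in either of the following cases:
   - (a) All eigenvalues of $A$ with nonnegative real part are real.
   - (b) All references have period $\Pi$, and no two distinct eigenvalues with nonnegative real part differ by an integer multiple of $2\pi\sqrt{-1}/\Pi$.

*Proof.* 1) Differentiating the reference equation gives
$$\ddot x_{\rm r}=A\dot x_{\rm r}+B\dot u_{\rm f}. \tag{16}$$
If $u_{\rm f}$ is constant, then $\dot x_{\rm r}$ is a bounded hidden solution, and it is nonzero by Assumption 2.

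Conversely, a nonzero solution hidden on $(-\infty,0)$ has the form $\xi=\sigma\,(\dot q,\ddot q)$ with $\sigma$ continuous. Its second block is the derivative of its first, so $\dot\sigma=0$ wherever $\dot q\ne0$. The zeros of $\dot q$ are isolated by Assumption 2. Hence $\sigma$ is a nonzero constant, and (16) gives $\dot u_{\rm f}=0$ on $(-\infty,0)$. A limit of the shifts $\rho(\cdot-k)$ then has a constant feedforward input.

2) A solution $\xi$ bounded on $(-\infty,0)$ contains only modes with nonnegative real part. By detectability, it suffices to show that a hidden one satisfies $C_i\xi\equiv0$ for all $i$.

In case (a), suppose that $C_i\xi\not\equiv0$. Its direction then converges to a unit vector $v$ as $t\to-\infty$. For very negative $t$, the velocity $\dot y^i_{\rm r}$ is nonzero and parallel to $C_i\xi$. Thus $v^{\rm T}\dot y^i_{\rm r}$ has constant sign and modulus at least $|\dot y^i_{\rm r}|/2$. Since $y^i_{\rm r}$ is bounded, it has finite length near $-\infty$. A limit of the shifts $\rho(\cdot-k)$ then has a constant $i$-th output, contradicting Assumption 2.

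In case (b), take any vector $v$. The periodic function $v^{\rm T}y^i_{\rm r}$ has a critical point $\tau<0$, so $v^{\rm T}C_i\xi(\tau-k\Pi)=0$ for all $k\ge0$. This is an exponential polynomial in $k$, and distinct eigenvalues give distinct bases. All its coefficients vanish, so $v^{\rm T}C_i\xi\equiv0$. ∎

**Remark 2.** A constant feedforward input prevents convergence even without noise. The reference $\rho$ with clock $\theta_0(s)=s+\tau$ has the same record as $\rho(\cdot+\tau)$ with an exact clock. With equal arrival times and the same $x_{\rm p}(0)$, the plant moves identically in both scenarios. The two errors differ by $x_{\rm r}(t+\tau)-x_{\rm r}(t)$. By (16) and Assumptions 1–2, $|\dot x_{\rm r}|$ is bounded away from zero and $\ddot x_{\rm r}$ is bounded. For small $\tau>0$, this difference therefore stays bounded away from zero.

## VI. Examples

### A. Coupled Robot Arms

Consider the two arms of [1],
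$$\ddot q_i=-a_i\sin q_i+b_{i1}(q_1-q_2)+b_{i2}(\dot q_1-\dot q_2)+c_iu_i,\qquad i=1,2,$$
with $a_i,c_i>0$ and $y^i=(q_i,\dot q_i)$. Let $\mathcal R_0$ consist of the shifts of $q_i=\alpha_i\sin5t$, where $\alpha_i\ne0$, together with the input generating this motion. Assumptions 1–2 hold. Full actuation gives Assumption 3 and controllability on every interval.

As in Proposition 1, a hidden solution has the blocks $\sigma_i(\dot q_i,\ddot q_i)$ with constants $\sigma_i$. Comparing (3) with (16) gives
$$\sigma_ic_i\dot u^i_{\rm f}=(\sigma_1-\sigma_2)(b_{i1}\dot q_{3-i}+b_{i2}\ddot q_{3-i}).$$
The right side is a sinusoid of frequency $5$, and $c_i\dot u^i_{\rm f}$ is such a sinusoid plus $a_i\dot q_i\cos q_i$. If $\sigma_i\ne0$, then $\dot q_i\cos q_i$ is such a sinusoid too. It vanishes with $\dot q_i$, so it is a constant multiple of $\dot q_i$. This is impossible, since $\cos q_i$ is not constant. Hence $\sigma_1=\sigma_2=0$.

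By Lemma 4 and Theorem 1, exact tracking on $\mathcal R_0^\nu$ is achievable at a finite rate for any coupling coefficients and sufficiently small $\nu$.

The trace of $A$ is $b_{12}-b_{22}$. If $b_{12}\ge b_{22}$, as for a purely elastic coupling, then $\det\Phi_\rho(t)\ge1$ for $t\ge0$. Theorem 2 then excludes exact tracking by sampled schemes with any fixed dwell time.

### B. An Explicit Scalar Design

A direct application of Lemma 1 gives explicit constants. Let $\dot x=x+u$ and $y=x$, and allow every reference with $|x_{\rm r}(t)+\cos5t|\le0.05$. Take noise-free sensors, unknown sensor delays of up to $0.1$, undelayed actuation and $|\eta(0)|\le0.015$.

Each encoder waits until its output has exceeded $1/2$ and then returned to $0$. It sends $\lfloor50v/\mu_k\rfloor\bmod128$, where $v$ is the maximum of this excursion, $k\ge0$ counts the excursions, and $\mu_k=0.03\cdot0.8^k$. Neither encoder uses a clock.

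At the arrival time $r_k$ of the second packet, the controller decodes the difference $z_k$. It applies $u_{\rm c}=-1.4z_k/(1-e^{-0.5})$ for $0.5$ time units, and zero otherwise.

Put $t_k=(2k+1)\pi/5$. We show by induction that $|\eta(t_k)|\le\mu_k$ and that $|\eta|<0.05$ up to $t_k$. This holds for $k=0$.

While $|\eta|\le0.05$, both outputs are within $0.1$ of $-\cos5t$. Both maxima therefore occur within $0.129$ of $t_k$, and $r_k-t_k\in[0.294,0.435]$. The bound on $\eta$ persists until $r_k$, because $e^{0.435}\mu_k<0.05$. The preceding control pulse ends before $t_k-0.129$.

By Lemma 1, the maxima differ by $e^{t^*-t_k}\eta(t_k)$, where $|t^*-t_k|\le0.129$. This is fewer than $57$ quantization steps, so decoding succeeds. Since $r_k-t^*\in[0.165,0.564]$,
$$
\begin{aligned}
|\eta(t_{k+1})|&\le e^{2\pi/5}\Big(|1-1.4e^{t^*-r_k}|+\frac{1.4e^{t_k-r_k}}{50}\Big)\mu_k\\
&\le3.514\,(0.204+0.021)\,\mu_k<0.8\mu_k.
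\end{aligned}
$$
The error is monotone during the pulse and grows in modulus outside it. Hence $|\eta|\le e^{0.435}\mu_k<0.05$ on $[t_k,t_{k+1}]$, which completes the induction.

Thus seven bits per encoder per period give exponential convergence to zero. For comparison, two samples of $\cos5t$ taken $0.1$ apart can differ by $0.49$. The proof of Theorem 2(2), which perturbs a single reference, shows that no sampled scheme with inexact clocks converges for all these references.

## VII. Conclusions

For references satisfying Assumptions 1–3, transverse detectability characterizes local exact tracking with a linear noise gain over asynchronous networks. When it holds, closest-approach events and modulo quantizers remove the reference-induced residual at a finite bit rate. When the references admit small perturbations and the linearization is controllable but not exponentially stable, sampled schemes with a dwell time cannot achieve exact tracking.

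The general design obtains its delay bound and bit rate by compactness, and we have not optimized them. Their sharp tradeoff, and the case of references that come to rest, remain open.
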